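# A SIGN TEST FOR LIPSCHITZ CONTINUITY IN DEGENERATE LINEAR COMPLEMENTARITY PROBLEMS AND AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a square matrix $A$ *w-Lipschitzian* if the set of slack vectors $w=Az+q$ of solutions of the linear complementarity problem is a Lipschitz multifunction of $q$ on its domain. We prove the following. (i) A matrix and all its Schur complements are w-Lipschitzian if and only if the matrix is column competent and the $2\times2$ principal submatrices of its principal pivotal transforms pass a sign test. (ii) If $A$ and $A^t$ have the same null space, this condition is necessary and sufficient for $A$ alone to be w-Lipschitzian. (iii) Under this condition, the number of slack vectors is a fixed power of two almost everywhere on the domain. We deduce a finite test for joint Lipschitz continuity in $(c,b)$ of the possibly multivalued solution map of the affine variational inequality with operator $Hu+c$ over $\{u:Gu\ge b\}$, where $G$ has full column rank. No symmetry, monotonicity or constraint qualification is assumed. The nondegenerate case proves the block property conjecture of Murthy, Parthasarathy, and Sriparna, and Stone's conjecture that nondegenerate INS-matrices are Lipschitzian.

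**Key words.** linear complementarity problem, affine variational inequality, Lipschitz continuity, adequacy, principal pivoting

**AMS subject classifications.** 90C33, 90C31

## 1. Introduction.

For $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $(q,A)$ asks for a vector $z$ with
$$w=Az+q\ge0,\qquad z\ge0,\qquad z^tw=0.\tag{1.1}$$
Let $W(q)=W(q,A)$ be the set of vectors $w$ that occur in (1.1), and let $K(A)=\{q:W(q)\ne\emptyset\}$.

A multifunction $\Phi$ is *Lipschitz* if, for some $\lambda$, we have $\operatorname{dist}(v,\Phi(q))\le\lambda\|p-q\|$ for all $p,q$ in its domain and all $v\in\Phi(p)$. It is *lower semicontinuous* if this distance tends to zero as $q\to p$ within the domain. The matrix $A$ is *Lipschitzian* if the set of solutions $z$ is Lipschitz in $q$. We call $A$ *w-Lipschitzian* if $W$ is Lipschitz. The two notions agree when $A$ is nonsingular.

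For an index set $\alpha$, we write $\bar\alpha$ for its complement and use $\alpha+j$ and $\alpha-j$ for adding and removing an index. We call $\alpha$ a *basis* if $\det A_{\alpha\alpha}\ne0$; the empty set is a basis. The matrix is *nondegenerate* if every index set is a basis. Given a basis $\alpha$, put $x=(w_\alpha,z_{\bar\alpha})$ and $y=(z_\alpha,w_{\bar\alpha})$. Then $w=Az+q$ is equivalent to
$$y=Mx+q^\alpha,\tag{1.2}$$
where $q\mapsto q^\alpha$ is an invertible linear map and $M=\wp_\alpha(A)$ is the principal pivotal transform (PPT) of $A$. We use the standard formulas (see [1])
$$\det M_{\beta\beta}=\frac{\det A_{\gamma\gamma}}{\det A_{\alpha\alpha}},\qquad \wp_\beta(M)=\wp_\gamma(A),\qquad\text{where }\gamma=\alpha\triangle\beta.\tag{1.3}$$
The matrices $A/\alpha=M_{\bar\alpha\bar\alpha}$ are the *Schur complements* of $A$; they include $A$ itself. Finally, let $C_\alpha=\{q:q^\alpha\ge0\}$ and $w^\alpha(q)=(0,q^\alpha_{\bar\alpha})$. The cone $C_\alpha$ is generated by the vectors $-A_{\cdot j}$, $j\in\alpha$, and the unit vectors $e_j$, $j\notin\alpha$.

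Murthy, Parthasarathy, and Sriparna [9] studied two properties separately.

- *Property (D):* the columns of $A_{\cdot\alpha}$ are dependent whenever $A_{\alpha\alpha}$ is singular. Matrices with (D) are also called column competent [16]. Those with (D) and no negative principal minor are the column adequate matrices, for which $W$ is single-valued [4, 1].
- *The block property (B):* no PPT has a zero diagonal entry, and in every PPT the principal submatrix indexed by the negative diagonal entries is a direct sum of blocks whose entries and principal minors are all negative.

A matrix is *INS* if $(q,A)$ has the same finite number of solutions for all $q\in\operatorname{int}K(A)$. Stone [14] proved that Lipschitzian matrices are nondegenerate and INS, and conjectured the converse. In [9] it is proved that nondegenerate INS-matrices have (B), and conjectured that (B) implies the Lipschitzian property. Special classes are settled in [6, 7, 8, 9, 10].

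For affine variational inequalities, the determinantal conditions of Robinson [11], and of Lu and Robinson [5] for a moving polyhedron, concern unique or locally unique solutions. Coderivative conditions for the local Lipschitz-like property relative to a set are given in [17]. A variational inequality with dependent constraints leads to a degenerate matrix, which is never Lipschitzian. A global criterion for multivalued solution maps therefore has to be a statement about $W$. We obtain one by combining (D) with a weak form of (B).

Section 2 gives a geometric characterization of all w-Lipschitzian matrices. Section 3 contains the sign test and its consequences, and section 4 treats variational inequalities.

## 2. Results on matrices with property (D).

**Proposition 2.1.** *If $W$ is lower semicontinuous, then $A$ has (D).*

*Proof.* Otherwise choose a minimal $\alpha$ such that $A_{\alpha\alpha}$ is singular and $A_{\cdot\alpha}$ has independent columns. Every proper subset of $\alpha$ is a basis. Take $d$ supported on $\alpha$ with $(Ad)_\alpha=0$ and some $d_i>0$; then $Ad\ne0$. Let $z$ and $w$ be the indicator vectors of $\alpha-i$ and $\bar\alpha$, and put $q=w-Az\in C_{\alpha-i}$. For small $t\ge0$ we have $w+tAd\in W(q)$, so $W(q)$ is infinite.

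If $p$ lies in no complementary cone of dimension less than $n$, then $|W(p)|\le2^n$. Such points are dense in $C_{\alpha-i}$. This contradicts lower semicontinuity at $q$. ∎

Suppose that $A$ has (D). The bases are then exactly the sets indexing independent columns. Consequently $A_{\alpha\alpha}$ and $A_{\cdot\alpha}$ have the same rank for every $\alpha$, that is,
$$A_{\alpha\alpha}d=0\ \Longrightarrow\ A_{\cdot\alpha}d=0.\tag{2.1}$$
Principal submatrices and Schur complements inherit (D). By Carathéodory's theorem,
$$W(q)=\{w^\alpha(q):\alpha\text{ is a basis and }q\in C_\alpha\}.$$

Let $M=\wp_\alpha(A)$. By (1.3), $m_{ii}=0$ exactly when $i\notin\alpha$ and $\alpha+i$ is dependent. In that case $A$ has a unique null vector $v$ supported on $\alpha+i$ with $v_i=1$. We call its support $\kappa$ the *circuit* of $i$. Substituting $(z,w,q)=(v,0,0)$ in (1.2) gives
$$m_{li}=v_l\quad(l\in\alpha),\qquad m_{ji}=0\quad(j\notin\alpha).\tag{2.2}$$
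In particular, a principal submatrix of $M$ with zero diagonal is zero. If $l\in\kappa-i$, then $\alpha-l+i$ is a basis, so $m_{il}\ne0$. The matrix $M^l=\wp_{\{i,l\}}(M)$ satisfies, for $j\ne i,l$,
$$m^l_{ll}=0,\quad m^l_{li}=\frac1{m_{il}},\quad m^l_{il}=\frac1{m_{li}},\quad m^l_{ii}=\frac{-m_{ll}}{m_{li}m_{il}},\quad m^l_{lj}=\frac{-m_{ij}}{m_{il}},\quad m^l_{jl}=\frac{m_{ji}}{m_{li}}.\tag{2.3}$$

Now let $p^\alpha_i=0$ and $p^\alpha_j>0$ for all $j\ne i$. The usual pivoting step at $p$ takes one of three forms.

1. If $m_{ii}\ne0$, put $\alpha'=\alpha\triangle\{i\}$. Then $q^{\alpha'}_i=-q^\alpha_i/m_{ii}$ for all $q$.
2. If $m_{ii}=0$ and column $i$ has a negative entry, let $l$ minimize $p^\alpha_l/|m_{li}|$ subject to $m_{li}<0$, and put $\alpha'=\alpha-l+i$. Then $q^{\alpha'}_l=-q^\alpha_i/m_{il}$ for all $q$.
3. If $m_{ii}=0$ and column $i$ is nonnegative, there is no $\alpha'$.

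We call $p$ a *simple point* of the facet $(\alpha,i)$ unless there is a tie in case 2, and we call $\alpha'$ the *mate* of $\alpha$ at $p$. At a simple point, the remaining coordinates of $p^{\alpha'}$ are positive, the mate of $\alpha'$ is $\alpha$, and $w^{\alpha'}=w^\alpha$ on the hyperplane $\{q^\alpha_i=0\}$. The solutions of $(p,A)$ with slack $w^\alpha(p)$ form a point, a segment or a ray in the three cases. Hence no basis other than $\alpha$ and its mate yields this slack vector at $p$.

**Definition 2.2.** *A simple point is a* dead end *if $m_{ii}<0$ in case 1, if $m_{il}<0$ in case 2, or if case 3 occurs.*

Thus $p$ is a dead end precisely when there is no mate whose cone lies on the other side of the facet. Condition (c) below is modeled on Stone's boundary condition for INS-matrices [13]. The passage from semicontinuity to a Lipschitz bound along segments is standard; compare [12].

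**Theorem 2.3.** *For every $A\in R^{n\times n}$, the following are equivalent:*

(a) *$A$ is w-Lipschitzian;*

(b) *$W$ is lower semicontinuous;*

(c) *$A$ has (D), and no dead end lies in $\operatorname{int}K(A)$.*

*Under these conditions, $|W(q)|$ has the same value $N(A)$ for almost all $q\in K(A)$.*

*Proof.* Clearly (a) implies (b). By Proposition 2.1 we may assume (D) throughout. For a pair $\xi=(q,w)$ with $w\in W(q)$, put
$$\mathcal B(\xi)=\{\alpha:q\in C_\alpha,\ w^\alpha(q)=w\},\qquad K_\xi=\bigcup_{\alpha\in\mathcal B(\xi)}C_\alpha.$$
There are finitely many bases, so $\mathcal B(\xi')\subseteq\mathcal B(\xi)$ for all pairs $\xi'$ near $\xi$. Therefore (b) says that, for every $\xi$, the set $K_\xi$ contains all points of $K(A)$ near $q$. At a dead end, $K_\xi$ lies on one side of a hyperplane through that point. Thus (b) implies (c).

(b) ⇒ (a). Let $L$ be the largest norm of the linear maps $w^\alpha$. Suppose first that the segment $p_s=p+s(q-p)$, $0\le s\le1$, lies in $K(A)$, and let $w\in W(p)$. The set of $s$ with $\operatorname{dist}(w,W(p_s))\le Ls\|p-q\|$ is closed and contains $0$. By the above form of (b), its largest element is $1$.

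Now let $p\in C_\alpha$ and $q\in C_\beta$ be arbitrary. Hoffman's bound [3] gives $r\in C_\alpha\cap C_\beta$ with $\|p-r\|\le h\|p-q\|$, where $h$ depends only on $A$. The segments $[p,r]$ and $[r,q]$ give the Lipschitz constant $L(2h+1)$.

(c) ⇒ (b). We use induction on $n$, the case $n=0$ being trivial. Condition (c) passes to the matrix $A'$ obtained by deleting an index $j$. Indeed, a dead end in $\operatorname{int}K(A')$ becomes a dead end in $\operatorname{int}K(A)$ when a large $j$th coordinate is appended.

*Step 1.* The hyperplanes $\{q^\alpha_i=0\}$ cut $R^n$ into closed $n$-dimensional cones, which we call *chambers*. Suppose that two chambers $\Omega,\Omega'\subseteq K(A)$ have a common facet. Choose $p$ in its relative interior, avoiding all ties. Then $p\in\operatorname{int}K(A)$. If $\Omega\subseteq C_\alpha$, then either $p\in\operatorname{int}C_\alpha$, or $p$ is a simple point of a facet of $C_\alpha$ and the cone of the mate contains $\Omega'$. This gives a bijection from the bases covering $\Omega$ to those covering $\Omega'$, and it preserves slack vectors on $\Omega\cap\Omega'$.

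*Step 2.* Let $\Gamma(q)$ be the graph whose vertices are the chambers of $K(A)$ containing $q$, two being adjacent when they share a facet. For $\xi=(q,w)$, let $\Gamma(\xi)$ consist of the vertices contained in $K_\xi$. We claim that $\Gamma(\xi)$ is a connected component of $\Gamma(q)$. By Step 1, it is a union of components.

By convexity, the vertices contained in one $C_\alpha$ lie in a single component. If $q\in C_\alpha\cap C_\beta$ and this intersection has dimension at least $n-1$, then $\alpha$ and $\beta$ give the same component, as one sees at a generic point of the intersection near $q$.

The members of $\mathcal B(\xi)$ are the independent subsets of $\{j:w_j=0\}$ that contain the support of a vertex of
$$Z=\{z\ge0:Az=w-q,\ z^tw=0\}.$$
Bases differing in one index have cones with a common facet. Hence all bases belonging to one vertex of $Z$ give the same component.

Let $z,z'$ be adjacent vertices of $Z$, and let $\sigma$ be the union of their supports. The null space of $A_{\cdot\sigma}$ is spanned by $z-z'$. Choose $i,j\in\sigma$ with $z_i=0$ and $z'_j=0$. Then $\sigma-i$ and $\sigma-j$ belong to $\mathcal B(\xi)$. Their cones share $n-2$ generators and the point $q$, which is outside the span of these generators because $z_j>0$. So they give the same component. The graph of the pointed polyhedron $Z$ is connected, and the claim follows.

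*Step 3.* It remains to prove $\Gamma(\xi)=\Gamma(\eta)$ for $\xi=(q,w)$ and $\eta=(q,w')$ with $w\ne w'$. We may assume that $w'_j>0$ for some $j$. Let $\gamma=\{l:w_l=w'_l=0\}$, let $\gamma_0$ be a maximal independent subset of $\gamma$, and put
$$q_t=q-t\sum_{l\in\gamma_0}A_{\cdot l},\qquad \xi_t=(q_t,w),\qquad\eta_t=(q_t,w')\qquad(t\ge0).$$
Both $w$ and $w'$ belong to $W(q_t)$. Let $T$ be the set of $t\ge0$ for which $C_\alpha\cap C_\beta$ has interior points for some $\alpha\in\mathcal B(\xi_t)$ and $\beta\in\mathcal B(\eta_t)$. By Step 2, $t\in T$ if and only if $\Gamma(\xi_t)=\Gamma(\eta_t)$. The set $T$ is closed, since there are finitely many pairs $\alpha,\beta$.

To see that $T$ is nonempty, apply Carathéodory's theorem modulo the span of the columns in $\gamma$. For large $t$, it shows that $\xi_t$ and $\eta_t$ come from solutions with independent supports $\alpha$ and $\beta$ such that $\alpha\cap\gamma=\beta\cap\gamma=\gamma_0$. Then $w$ is positive on $\beta\setminus\alpha$, and $w'$ is positive on $\alpha\setminus\beta$. Hence $q_t+\sum_{l\notin\alpha\cup\beta}e_l$ is interior to both $C_\alpha$ and $C_\beta$.

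To see that $T$ is open in $[0,\infty)$, let $s\in T$, let $t$ be close to $s$, and take $\alpha\in\mathcal B(\xi_t)\subseteq\mathcal B(\xi_s)$. Every $p\in C_\alpha$ near $q_t$ lies in $K_{\eta_s}$. The bases in $\mathcal B(\eta_s)$ omit $j$, so deleting the $j$th coordinate of $p$ gives a point of $K(A')$. By induction, this point is covered by a basis $\beta$ of $A'$ that represents the pair obtained from $\eta_t$ by deleting coordinate $j$. By (2.1), $w^\beta_j(q_t)=w'_j>0$. Hence $\beta\in\mathcal B(\eta_t)$, and $p\in C_\beta$ if $p$ is close enough to $q_t$. Finitely many such cones cover an open subset of $C_\alpha$, so $t\in T$.

Therefore $0\in T$, which proves (b). In particular $\Gamma(0)$ is connected. The bijections of Step 1 now prove the last assertion, since distinct bases give distinct slack vectors in the interior of a chamber. ∎

## 3. Weak block property.

**Definition 3.1.** *A matrix has the* weak block property $(B_0)$ *if every PPT $M$ of it satisfies, for all $i\ne j$,*
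$$m_{ii}<0,\ \ m_{jj}\le0\quad\Longrightarrow\quad m_{ij}<0\ \text{ or }\ m_{ij}=m_{ji}=0.$$

Principal submatrices and Schur complements inherit $(B_0)$. Matrices with (B) and column adequate matrices have both (D) and $(B_0)$.

In the next two lemmas, $A$ has (D) and $(B_0)$, and $M$ is a PPT of $A$. We call an index $i$ *terminal* in $M$ if $m_{ii}<0$, or if $m_{ii}=0$ and $m_{il}<0$ for every $l\ne i$ in the circuit of $i$.

**Lemma 3.2.**

(a) *If $m_{ii}=0$ and $m_{li}>0$, then $m_{il}<0$.*

(b) *If $M=\wp_\alpha(A)$ and the facet $(\alpha,i)$ contains a dead end, then $i$ is terminal.*

(c) *If $i$ is terminal and $m_{ik}>0$, then $m_{kk}>0$.*

*Proof.* (a) By (2.2), $m_{ll}\ne0$, and $(B_0)$ excludes $m_{ll}<0$. The same reasoning in $M^l$ gives $m^l_{ii}>0$. Now (2.3) gives $m_{il}<0$.

(b) This is immediate in case 1 and follows from (a) in case 3. In case 2 we have $m_{li}<0$ and $m_{il}<0$. Let $j\ne i,l$ belong to the circuit. If $m_{ji}>0$, use (a). If $m_{ji}<0$, then $m^l_{jl}>0$. So (a) gives $m^l_{lj}<0$, that is, $m_{ij}<0$.

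(c) If $m_{ii}<0$, apply $(B_0)$. If $m_{ii}=0$, then $k$ is outside the circuit, so $m_{ki}=0$. Now (2.2) excludes $m_{kk}=0$, and $(B_0)$ excludes $m_{kk}<0$. ∎

The next lemma is the main step. It turns the condition on pairs of indices into an inequality for vectors of arbitrary support.

**Lemma 3.3.** *Let $i$ be terminal in $M$, and let $y=Mx$, where*
$$x_j\ge0\quad\text{and}\quad x_jy_j\le0\qquad\text{for all }j\ne i.$$
*If $m_{ii}<0$, assume also that $x_i\ge0$. Then $y_i\le0$.*

*Proof.* Call $(M,i,x)$ a *counterexample* if it satisfies the hypotheses and $y_i>0$. Its *support* is $\sigma=\{j\ne i:x_j>0\}$. Every counterexample has an index $k\in\sigma$ with $m_{ik}>0$, and then $m_{kk}>0$ by Lemma 3.2(c). We use two observations.

(P) If $j\in\sigma$, $y_j=0$ and $m_{jj}\ne0$, then pivoting on $j$ interchanges $x_j$ and $y_j$. If $i$ remains terminal, the result is a counterexample with support $\sigma-j$.

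(Z) Put $J=\sigma-k$. Suppose that $x_i=0$, $y_J=0$, and the rows of $M_{J\sigma}$ are independent. Then $m_{jj}\ne0$ for some $j\in J$. Otherwise $M_{JJ}=0$ by (2.2), and $0=y_J=M_{Jk}x_k$ gives $M_{J\sigma}=0$. This forces $J=\emptyset$ and $y_k=m_{kk}x_k>0$, contrary to $x_ky_k\le0$.

*Case 1: $m_{ii}<0$.* Among the counterexamples of this kind, in all PPTs, choose one with $|\sigma|$ smallest. Put $M'=\wp_{\{i\}}(M)$. Then $m'_{ii}<0$ and $m'_{ik}>0$, so $m'_{kk}>0$.

If $m_{jj}>0$ and $m'_{jj}>0$, then pivoting on $j$ in $M$ changes $m_{ii}$ to $m_{ii}m'_{jj}/m_{jj}<0$. By (P), every counterexample $(M,i,x)$ with support $\sigma$ therefore satisfies
$$j\in\sigma,\quad m_{jj}>0,\quad m'_{jj}>0\quad\Longrightarrow\quad y_j<0.\tag{3.1}$$
In particular $y_k<0$.

Consider the pointed cone of vectors $x\ge0$ supported on $\sigma+i$ with $y_\sigma\le0$. One of its extreme rays has $y_i>0$, and we take $x$ on that ray. By minimality, $x_\sigma>0$. An extreme ray has $|\sigma|$ independent active constraints. Since $y_k<0$, it follows that $x_i=0$, $y_J=0$, and the rows of $M_{J\sigma}$ are independent.

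This independence has two consequences. First, $m_{jj}\ge0$ for all $j\in J$. Otherwise a small change of $x_\sigma$ makes $y_j>0$ while keeping $y_{J-j}=0$, and $(M,j,x)$ is a counterexample with smaller support. Second, we can make $x_i$ slightly positive while keeping $y_J=0$. Interchanging $x_i$ and $y_i$ then gives a counterexample for $(M',i)$ with the same support and the same $k$.

Thus $M$ and $M'$ play symmetric roles. In particular $m'_{jj}\ge0$ for all $j\in J$, and we may assume that $M=\wp_\alpha(A)$ with $i\in\alpha$. By (3.1), each $j\in J$ has $m_{jj}=0$ or $m'_{jj}=0$. In the latter case $\alpha-i+j$ is dependent, so $\alpha+j$ is dependent and $m_{jj}=0$ again. This contradicts (Z).

*Case 2: $m_{ii}=0$.* Again choose a counterexample of this kind with $|\sigma|$ smallest. Let $\kappa$ be the circuit of $i$.

Suppose that $j\notin\kappa$ and $m_{jj}\ne0$. Since $m_{ji}=0$, pivoting on $j$ leaves column $i$ unchanged. We claim:

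(S) If $i$ is not terminal in $\wp_{\{j\}}(M)$, then $m_{jj}m^l_{jj}<0$ for some $l\in\kappa$ with $m_{li}<0$.

Indeed, the $(i,l)$ entry becomes positive for some $l\in\kappa-i$, and Lemma 3.2(a) gives $m_{li}<0$. The principal minor on $\{i,l\}$ is therefore negative in $M$ and positive in $\wp_{\{j\}}(M)$. By (1.3), the principal minor of $M$ on $\{i,l,j\}$ has the sign of $m_{jj}$ and also the sign of $-m^l_{jj}$. This proves (S).

The index $k$ is outside $\kappa$. For each $l\in\kappa-i$, formula (2.3) shows that $l$ is terminal in $M^l$ and $m^l_{lk}>0$. Hence $m^l_{kk}>0$. By (S), $i$ remains terminal after pivoting on $k$. By (P), $y_k<0$ in every counterexample $(M,i,x)$ with support $\sigma$.

Suppose first that $\sigma$ meets $\kappa$. The cone of vectors supported on $\sigma+i$ with $x_\sigma\ge0$ and $y_\sigma\le0$ is then pointed, because $M_{\sigma i}\ne0$. Take an extreme ray with $y_i>0$. By minimality $x_\sigma>0$, so its $|\sigma|$ active constraints must be $y_\sigma=0$. This contradicts $y_k<0$.

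Hence $\sigma\cap\kappa=\emptyset$, and neither $y_\sigma$ nor $y_i$ depends on $x_i$. Restrict the same cone to $x_i=0$ and take an extreme ray with $y_i>0$. As before, $x_\sigma>0$, $y_J=0$, and the rows of $M_{J\sigma}$ are independent. By (Z), some $j\in J$ has $m_{jj}\ne0$. By (P) and (S), either $m_{jj}<0$, or $m^l_{jj}<0$ for some $l\in\kappa$ with $m_{li}<0$.

Change $x_\sigma$ slightly so that $y_j>0$ and $y_{J-j}=0$. If $m_{jj}<0$, then $(M,j,x)$ contradicts Case 1. If $m^l_{jj}<0$, decrease $x_i$ until $x_i<0$ and $y_l>0$. Passing to $M^l$ interchanges $x$ and $y$ at the indices $i$ and $l$. The new values of $x$ there are $y_i>0$ and $y_l>0$, and the new values of $y$ are $x_i<0$ and $x_l=0$. We obtain a counterexample for $(M^l,j)$, which again contradicts Case 1. ∎

**Theorem 3.4.** *For every $A\in R^{n\times n}$, the following are equivalent:*

(a) *every Schur complement of $A$, including $A$, is w-Lipschitzian;*

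(b) *$A$ has (D) and $(B_0)$.*

*Proof.* (b) ⇒ (a). Schur complements inherit (b), so it is enough to treat $A$. Let $p$ be a dead end on the facet $(\alpha,i)$. By Lemma 3.2(b), $i$ is terminal in $M=\wp_\alpha(A)$. There are points $q$ arbitrarily close to $p$ with $q^\alpha_i<0$ and $q^\alpha_j>0$ for $j\ne i$. A solution of $(q,A)$, written as in (1.2), would satisfy
$$x\ge0,\qquad x_j(Mx)_j=-x_jq^\alpha_j\le0\quad(j\ne i),\qquad(Mx)_i\ge-q^\alpha_i>0.$$
Lemma 3.3 excludes this. Thus $p\notin\operatorname{int}K(A)$, and Theorem 2.3 applies.

(a) ⇒ (b). Proposition 2.1 gives (D). Suppose that $(B_0)$ fails for $i,j$ in $M=\wp_\alpha(A)$. If $m_{ij}=0$, pivoting on $i$ reverses the sign of $m_{ji}$ and preserves the signs of the other three entries. If $m_{jj}=0$ and $m_{ij}\ne0$, then $m_{ji}\ne0$ by (D). After interchanging $i$ and $j$ if necessary, we may therefore assume that $m_{ii}<0$ and that one of the following holds:

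(i) $m_{jj}<0$ and $m_{ij}>0$;

(ii) $m_{jj}=0$ and $m_{ij}>0>m_{ji}$;

(iii) $m_{jj}=0$, $m_{ij}\ge0$ and $m_{ji}>0$.

In cases (i) and (ii), choose $p$ with $p^\alpha_i=0$, $p^\alpha_j=1$, and all other coordinates of $p^\alpha$ large. This is a dead end on $(\alpha,i)$. Solving (1.2) shows that $p$ is interior to $C_{\alpha\triangle\{j\}}$ in case (i), and to $C_{\alpha\triangle\{i,j\}}$ in case (ii). By Theorem 2.3, $A$ itself is not w-Lipschitzian.

In case (iii), put $\beta=\alpha\setminus\{i\}$. The matrix $M_{\bar\beta\bar\beta}$ is a PPT of $A/\beta$, and its column $j$ is nonnegative by (2.2). Give the constant vector of this PPT the value $0$ at $j$, the value $1$ at $i$, and large values elsewhere. The resulting point is a dead end for $A/\beta$. It is also interior to the cone obtained by pivoting on $i$. So $A/\beta$ is not w-Lipschitzian. ∎

For general matrices, the Schur complements cannot be omitted from (a).

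*Example* 3.5. Let
$$A=\begin{bmatrix}1&1&0\\1&1&1\\0&0&-1\end{bmatrix}.$$
Here $K(A)=\{q:q_3\ge0\}$. Solutions satisfy $z_3\in\{0,q_3\}$ and $z_1+z_2=\max\{0,-q_1,-q_2-z_3\}$, and both values of $z_3$ occur. Thus $A$ is w-Lipschitzian. However, $A/\{1\}=\left[\begin{smallmatrix}0&1\\0&-1\end{smallmatrix}\right]$ violates $(B_0)$.

The distinction disappears for the matrices in the next theorem. They include all nonsingular matrices, all symmetric matrices, and the matrices of section 4.

**Theorem 3.6.** *Suppose that $A$ and $A^t$ have the same null space. The following are equivalent:*

(a) *$A$ is w-Lipschitzian;*

(b) *$A$ has (D), and $|W(q)|$ is constant almost everywhere on $K(A)$;*

(c) *$A$ has (D) and $(B_0)$.*

*Proof.* Each condition implies (D). Suppose that $m_{jj}=0$ in a PPT, and let $v$ be the corresponding null vector. Then $v^tA=0$, so $v^tw=0$ whenever $w=Az$. By (1.2) and (2.2),
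$$m_{jl}=-m_{lj}\qquad\text{for all }l.\tag{3.2}$$
This rules out case (iii) in the preceding proof, so (a) and (c) are equivalent. Theorem 2.3 gives (a) ⇒ (b).

Assume (b). By (3.2), a dead end $p$ with zero diagonal entry must arise from case 3. Then $v\ge0$, so $v^tq\ge0$ on $K(A)$, while $v^tp=0$. Hence $p\notin\operatorname{int}K(A)$.

Suppose that a dead end $p$ on $(\alpha,i)$ with $m_{ii}<0$ lies in $\operatorname{int}K(A)$. Move $p$ slightly so that it is a generic point of the hyperplane $\ell(q)=0$, where $\ell(q)=q^\alpha_i$. The numbers $\ell(e_i)$ and $\ell(-A_{\cdot i})$ are $1$ and $-m_{ii}$ in some order, so both are positive. For $j\ne i$, we have $\ell(e_j)\ell(-A_{\cdot j})=0$.

Any other facet on which $p$ is a dead end also has a negative diagonal entry, and its functional is a multiple of $\ell$. By the preceding description, it has the same index $i$ and the multiple is positive. Thus every dead end at $p$ gives two solutions on the side $\ell>0$ and none on the other. All remaining solutions at $p$ contribute equally to both sides. This contradicts (b), and Theorem 2.3 gives (a). ∎

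**Corollary 3.7.** *For a real square matrix, the following are equivalent: it is Lipschitzian; it is a nondegenerate INS-matrix; it has (B).*

*Proof.* The first condition implies the second by [14], and the second implies the third by [9, Theorem 3.2]. A matrix with (B) is nondegenerate by (1.3) and has $(B_0)$. By Theorem 3.4 it is w-Lipschitzian, and since it is nonsingular, it is Lipschitzian. ∎

In particular, the matrix left undecided in [9, Example 3.5] is Lipschitzian.

**Theorem 3.8.** *If $A$ has (D) and $(B_0)$, then $N(A)$ is a power of two.*

*Proof.* For $n=1$, $N(A)$ is $1$ or $2$. For $n>1$, write $A=\left[\begin{smallmatrix}A'&a\\r&a_{nn}\end{smallmatrix}\right]$. We show that $N(A)$ is $N(A')$ or $2N(A')$.

Take $q=(q',1)$ with $q'>0$ small and generic. The members of $W(q)$ with $w_n>0$ correspond to those of $W(q',A')$, so there are $N(A')$ of them. If $(e_n,A)$ has no solution with $w_n=0$, there are no others.

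Suppose that it has such a solution $(z,w)$. Then $\tau=z_n>0$, since otherwise (2.1) would give $Az=0$. Let $\alpha$ be a basis omitting $n$, and suppose that $k\ne n$ has a negative diagonal entry in $\wp_\alpha(A)$. Apply Lemma 3.3 to the pair $(z,Az)$, first in $\wp_\alpha(A)$ and then in $\wp_{\alpha\triangle\{k\}}(A)$. We obtain
$$z_k=w_k=0.\tag{3.3}$$

We claim that $W(\tau a,A')$ has only one element. The first $n-1$ coordinates of $z$ solve $(\tau a,A')$. Let $d$ be their difference from a solution with another slack vector. Then $d_j(A'd)_j\le0$ for all $j$. By (2.1), the set $\nu$ on which this inequality is strict is nonempty.

Let $\beta$ be a maximal independent subset of $\operatorname{supp}d\setminus\nu$. The matrix $S=(A'/\beta)_{\nu\nu}$ maps $d_\nu$ to $(A'd)_\nu$. Thus $S+D$ is singular for a positive diagonal matrix $D$, and $S$ has a negative principal minor. Choose a minimal set $\delta\subseteq\nu$ with $\det S_{\delta\delta}<0$. By (D) and (1.3), each $k\in\delta$ has a negative diagonal entry in $\wp_{\beta\cup\delta}(A)$. Then (3.3) and complementarity of the other solution give $d_k(A'd)_k=0$. This contradicts $k\in\nu$ and proves the claim.

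By the claim and (2.1), every solution $u$ of $(a,A')$ satisfies $ru+a_{nn}=-1/\tau$. In particular, every solution of $(e_n,A)$ with $w_n=0$ has $z_n=\tau$. For small $q'$, each basic solution of $(q,A)$ with $w_n=0$ therefore has $z_n\in[\tau/2,2\tau]$.

As $t$ ranges over this interval, $q'+ta$ stays in the interior of one chamber of $A'$, and this chamber contains $a$. It is covered by either $0$ or $N(A')$ bases. For each of them, solving the first $n-1$ conditions with $z_n=t$ gives
$$w_n=1-t/\tau+O(\|q'\|),$$
where the last term does not depend on $t$. This vanishes for exactly one $t$ in the interval. Hence $W(q)$ has either $0$ or $N(A')$ members with $w_n=0$. ∎

*Remark* 3.9. For rational matrices, deciding whether (D) and $(B_0)$ both hold is co-NP-complete. A failure is certified by an index set and at most two indices. For hardness, the matrix $\left[\begin{smallmatrix}A&0\\I&0\end{smallmatrix}\right]$ has (D) exactly when $A$ is nondegenerate. If moreover $\alpha+i$ is a minimal set with negative principal minor, its PPT with respect to $\alpha$ violates $(B_0)$ at $(i,n+i)$. So it has both properties exactly when all principal minors of $A$ are positive, and that question is co-NP-complete [2].

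## 4. Results on affine variational inequalities.

Let $H\in R^{m\times m}$ and $G\in R^{n\times m}$. Denote by $U(c,b)$ the set of vectors $u$ with $Gu\ge b$ such that
$$(Hu+c)^t(u'-u)\ge0\qquad\text{whenever }Gu'\ge b.$$
By linear programming duality, $u\in U(c,b)$ if and only if some $z$ satisfies
$$Hu+c=G^tz,\qquad w=Gu-b\ge0,\qquad z\ge0,\qquad z^tw=0.\tag{4.1}$$

**Theorem 4.1.** *Suppose that $G$ has rank $m$. The following are equivalent:*

(a) *$U$ is Lipschitz in $(c,b)$ on its domain;*

(b) *$U$ is lower semicontinuous in $(c,b)$ on its domain;*

(c) *$H$ is nonsingular, and $A=GH^{-1}G^t$ has (D) and $(B_0)$.*

*Under these conditions, $U(c,b)$ is always finite. There is also an integer $k\ge0$ such that $|U(c,b)|=2^k$ almost everywhere on the domain.*

*Proof.* We first show that (b) forces $H$ to be nonsingular. For a set $\alpha$ of independent rows of $G$, put
$$L_\alpha=\begin{bmatrix}H&-(G_{\alpha\cdot})^t\\G_{\alpha\cdot}&0\end{bmatrix}.$$
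Every $u\in U(c,b)$ has a multiplier $z$ whose support is such a set $\alpha$, and then $L_\alpha(u,z_\alpha)=(-c,b_\alpha)$. If $(c,b)$ avoids finitely many proper subspaces, only nonsingular $L_\alpha$ can occur. For these parameters $|U(c,b)|\le2^n$.

Suppose that $H=L_\emptyset$ is singular. Choose a maximal $\alpha$ with $L_\alpha$ singular, and a nonzero null vector $(d,\zeta)$. Then $d\ne0$ and $Gd\ne0$, so we may assume that $(Gd)_j>0$ for some $j$. The rows in $\alpha+j$ are independent, and $L_{\alpha+j}$ is nonsingular.

Let $c=(G_{\alpha\cdot})^t\mathbf 1$, and let $b$ be $0$ on $\alpha+j$ and $-1$ elsewhere. For small $t\ge0$, the vectors $u=td$ and $z_\alpha=\mathbf 1+t\zeta$ solve (4.1). So $U(c,b)$ is infinite. On the other hand, the parameters admitting a solution with $w=0$ on $\alpha+j$ and $z=0$ elsewhere form a convex cone containing $(c,b)$. This cone has interior points because $L_{\alpha+j}$ is nonsingular. Thus $(c,b)$ is a limit of points of the domain with at most $2^n$ solutions, contrary to (b).

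We may now assume that $H$ is nonsingular. With $q=-GH^{-1}c-b$, system (4.1) gives
$$W(q,A)=\{Gu-b:u\in U(c,b)\}.$$
Since $G$ has a left inverse, Lipschitz continuity or lower semicontinuity of $W$ implies the same property of $U$. The converses follow by taking $c=0$. Both $A$ and $A^t$ have the null space of $G^t$. The theorem now follows from Theorems 2.3, 3.6 and 3.8. ∎

*Example* 4.2. Let $H^{-1}=-\left[\begin{smallmatrix}1&3\\2&1\end{smallmatrix}\right]$, and let $G$ be any nonnegative $n\times2$ matrix with $n\ge2$ and pairwise independent rows. All entries and all $2\times2$ principal minors of $A$ are negative, and $A$ has rank two. So $A$ has (D). After one pivot, the pivot position is the only nonpositive diagonal entry. After two pivots on distinct indices, no diagonal entry is negative. Hence $A$ has $(B_0)$, and $U$ is Lipschitz. Here $H$ is neither symmetric nor monotone, $U$ is multivalued, and all $n$ constraints can be active at one point.

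Theorem 4.1 concerns joint perturbations of $c$ and $b$. If $b$ is held fixed, condition (c) remains sufficient, but we do not claim that it is necessary.
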